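\documentclass[conference, onecolumn, 11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{policy*}{OEs-aware Dynamic NEM}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bd}{\bm{d}}
\newcommand{\hd}{\hat{\bm{d}}}
\newcommand{\PN}{P^{\mbox{\tiny NEM}}}
\newcommand{\SD}{S^{\ast,\mbox{\tiny DNEM}}}
\newcommand{\SN}{S^{\ast,\mbox{\tiny NEM}}}

\begin{document}

\title{A Short Proof of Welfare Optimality for Operating-Envelopes-Aware Dynamic Net Metering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alahmed, Cavraro, Bernstein, and Tong showed that a uniform two-threshold price leads the members of an energy community, each limited by an operating envelope, to the maximum community welfare under net energy metering. We give a short proof of this theorem that uses no optimality conditions and does not solve the centralized problem. The setting is theirs: one netting period, price-taking members with feasible constraints, and a buy rate no lower than the sell rate. Utilities need only be continuous and concave. The proof has two steps. An envelope clips a member's optimal net consumption, and the distribution operator's bill lies above the community's linear charge, with equality at the sum of the clipped values. The second step also gives individual and group rationality.
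\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{n energy} community settles one bill with its distribution system operator (DSO). Under net energy metering (NEM), net imports are charged at a {\em buy rate} and net exports are credited at a {\em sell rate}. The DSO may also restrict each member's imports and exports to an interval, called an {\em operating envelope} (OE). The community needs an internal price under which self-interested members do as well as a central scheduler.

Alahmed, Cavraro, Bernstein, and Tong \cite{ACBT23} found such a price by extending the Dynamic NEM (D-NEM) mechanism of \cite{AT24}. Their main result, \cite[Theorem 2]{ACBT23}, states that the members' optimal surpluses add up to the maximum community welfare. Its proof computes both sides. Each member's schedule is derived from the Karush--Kuhn--Tucker (KKT) conditions, in three regimes and with two auxiliary prices. The centralized problem is split into three convex programs, which are solved by following \cite{AT22}, and the solutions are then matched. Individual rationality takes a further four-threshold solution of the standalone problem and a table of 21 cases.

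Subsequent papers treat envelopes at the community meter \cite{ACBT24a} and voltage constraints \cite{ACBT24b}. Other recent work relates competitive equilibria to welfare optima in local energy markets through convex duality \cite{Salehi26,Abate26}. That route supplies a supporting price, which would still have to be identified with the explicit price of \cite{ACBT23}. The closest argument to ours is that of Jeon, Tong, and Zhao \cite{JTZ26}, who write the NEM bill as the maximum of two linear charges and study the two resulting linear-price problems. Their model has deferrable loads and no OEs, and their pricing rule gives up exact optimality between its thresholds.

The ideas we use are known. Bounding welfare by surpluses at a common price is the argument of the first welfare theorem \cite{MWG95} and of Lagrangian sufficiency \cite{Everett63}. Its use for coalitions goes back to \cite{SS69,Owen75}, and \cite{Chak19} gives a core allocation under NEM with fixed consumption. That a price between the two rates favors every member is noted in \cite{AT24} and used for individual rationality in \cite{JTZ26,FL26}. Moving along a segment toward an unconstrained maximizer is a standard convexity device. Our contribution is to show that these observations suffice for the theorem of \cite{ACBT23}. The resulting proof
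\begin{itemize}
\item replaces the KKT analysis of a member by one convex combination, because only the member's net consumption matters;
\item replaces the solutions of the centralized and standalone problems, and the 21 cases, by one inequality;
\item needs no additivity, differentiability, monotonicity, or strict concavity of the utilities.
\end{itemize}
We also recover the cost-causation theorem of \cite{ACBT23} under two conditions implicit there: a positive community price, and single-valued demand (or suitable tie-breaking).

Section \ref{sec:model} sets up the model, and Section \ref{sec:mech} recalls the mechanism and describes the members' response. Section \ref{sec:theory} states the main theorem, Section \ref{sec:num} works an example, and Section \ref{sec:conclusion} concludes. The proofs are in the appendix and rely on none of the cited results.

\section{Community Model and Benchmarks}\label{sec:model}
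We use the model of \cite{ACBT23} with weaker conditions on the utilities. The assumptions in this section hold throughout. We write $[x]_a^c:=\max\{a,\min\{x,c\}\}$, elementwise for vectors.

\subsection{Resources and Envelopes}
Fix one netting period. Member $i\in\cN:=\{1,\ldots,N\}$ has renewable generation $b_i\geq0$, and we put $\bm{b}:=(b_1,\ldots,b_N)$ and $b_\cN:=\sum_i b_i$. The member chooses a consumption bundle $\bd_i$ in a compact box $\cD_i:=[\underline{\bd}_i,\overline{\bd}_i]\subseteq\mathbb{R}^K_+$. Its {\em net consumption} and {\em feasible set} are
\begin{equation*}
z_i(\bd_i):=\bm{1}^\top\bd_i-b_i,\qquad
\cF_i:=\{\bd_i\in\cD_i:\ \underline{z}_i\leq z_i(\bd_i)\leq\overline{z}_i\},
\end{equation*}
where $\underline{z}_i\leq0\leq\overline{z}_i$ are its OEs. We assume $\cF_i\neq\emptyset$, which is the feasibility condition of \cite{ACBT23}. The utility $U_i:\cD_i\to\mathbb{R}$ is continuous and concave. All maxima below are attained, by compactness.

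\subsection{Payments and Surpluses}
The DSO has buy and sell rates $\pi^+\geq\pi^-\geq0$, and its bill for a net consumption $z$ is
\begin{equation*}
\PN(z):=\begin{cases}\pi^+z,& z\geq0\\ \pi^-z,& z<0.\end{cases}
\end{equation*}
Inside the community, members take the announced price as given. At price $\mu$, the {\em surplus} of member $i$ is
\begin{equation*}
S_i^\mu(\bd_i):=U_i(\bd_i)-\mu\, z_i(\bd_i).
\end{equation*}

\subsection{Centralized and Standalone Benchmarks}
A nonempty coalition $\cC\subseteq\cN$ that is scheduled centrally and billed by the DSO can attain
\begin{equation}\label{eq:W}
W^\dagger_\cC(\bm{b}):=\max_{\bd_i\in\cF_i,\ i\in\cC}\ \bigg\{\sum_{i\in\cC}U_i(\bd_i)-\PN\Big(\sum_{i\in\cC}z_i(\bd_i)\Big)\bigg\}.
\end{equation}
Thus $\SN_i:=W^\dagger_{\{i\}}(\bm{b})$ is the {\em standalone surplus} of member $i$, and $W^\dagger_\cN(\bm{b})$ is the {\em maximum community welfare}.\footnote{This is the program solved in the appendix of \cite{ACBT23}, for each realization of $\bm{b}$. The version in expectation follows by averaging. The formulation in \cite{ACBT23} also lists profit neutrality as a constraint. This does not change the value, since the optimum we exhibit is profit-neutral.}

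\subsection{Cost-Causation Axioms}
The following principle is the adaptation in \cite{ACBT23} of the one in \cite{Chak19}.

\begin{definition}[Generalized cost-causation principle]\label{def:cc}
Let $z_i$ and $P_i$ be the net consumption and payment of member $i$ when all members respond optimally. The principle requires, for all $i,j\in\cN$:
\begin{enumerate}
\item Individual rationality: the surplus of $i$ is at least $\SN_i$.
\item Profit neutrality: $\sum_i P_i=\PN(\sum_i z_i)$.
\item Equal treatment: $z_i=z_j$ implies $P_i=P_j$.
\item Monotonicity: $|z_i|\geq|z_j|$ and $z_iz_j\geq0$ imply $|P_i|\geq|P_j|$.
\item Penalty and reward: $z_i>0$ implies $P_i>0$, and $z_i<0$ implies $P_i<0$.
\end{enumerate}
\end{definition}

\section{Dynamic NEM under Operating Envelopes}\label{sec:mech}

\subsection{The Pricing Rule}
The price is built from what members would consume if they had no envelopes. For $\mu\in[\pi^-,\pi^+]$, choose
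\begin{equation}\label{eq:demand}
\hd_i(\mu)\in\operatorname*{argmax}_{\bd_i\in\cD_i}S_i^\mu(\bd_i),
\qquad\text{and set}\qquad
\sigma(\mu):=\sum_{i\in\cN}\big[\bm{1}^\top\hd_i(\mu)\big]_{\underline{z}_i+b_i}^{\overline{z}_i+b_i}.
\end{equation}
We say there are {\em no ties} at $\mu$ if each of these maximizers is unique.

\begin{policy*}[\cite{ACBT23}]
With thresholds $\sigma_1:=\sigma(\pi^+)$ and $\sigma_2:=\sigma(\pi^-)$, member $i$ pays $\Gamma z_i$, where
\begin{equation}\label{eq:price}
\Gamma:=\begin{cases}
\pi^+,& b_\cN<\sigma_1\\
\pi^z,& \sigma_1\leq b_\cN\leq\sigma_2\\
\pi^-,& b_\cN>\sigma_2,
\end{cases}
\end{equation}
and $\pi^z\in[\pi^-,\pi^+]$ is any solution of $\sigma(\pi^z)=b_\cN$.
\end{policy*}

For completeness, Lemma \ref{lem:exist} in the appendix checks that the rule is well defined: $\sigma_1\leq\sigma_2$, and $\pi^z$ exists when it is needed, with any ties broken suitably. The other proofs use only the rule as stated.

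\subsection{Agreement with the Original Formulas}\label{subsec:agree}
In \cite{ACBT23}, $U_i(\bd_i)=\sum_kU_{ik}(d_{ik})$, and the rule is written with the inverses $f_{ik}$ of the continuous, non-increasing marginal utilities $L_{ik}:=U_{ik}'$. The function $U_{ik}(x)-\mu x$ is non-decreasing to the left of $f_{ik}(\mu)$ and non-increasing to its right.\footnote{If $L_{ik}$ is everywhere above (below) $\mu$, read $f_{ik}(\mu)$ as $+\infty$ ($-\infty$). If $L_{ik}(x)=\mu$ has several solutions, any of them may serve as $f_{ik}(\mu)$.} Hence
\begin{equation*}
\hd_i(\mu)=\big[\bm{f}_i(\bm{1}\mu)\big]_{\underline{\bd}_i}^{\overline{\bd}_i}
\end{equation*}
is a maximizer in (\ref{eq:demand}). With this choice, $\sigma_1$, $\sigma_2$, and the equation for $\pi^z$ are exactly those of \cite{ACBT23}. When the inverses are single-valued, the monotonicity on both sides is strict, so there are no ties.

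\subsection{Member Response and Rationality}
A {\em best response} of member $i$ is a maximizer of $S_i^\Gamma$ over $\cF_i$. We denote the maximum by $\SD_i$. We need only one fact about best responses.

\begin{lemma}[Envelopes clip net consumption]\label{lem:clip}
Every member $i$ has a best response $\bd_i^\ast$ with
\begin{equation}\label{eq:clip}
z_i(\bd_i^\ast)=\big[z_i(\hd_i(\Gamma))\big]_{\underline{z}_i}^{\overline{z}_i}.
\end{equation}
If there are no ties at $\Gamma$, every best response satisfies (\ref{eq:clip}).
\end{lemma}
\noindent{\em Proof:} Appendix A.\hfill$\blacksquare$

The next result contains \cite[Theorem 1]{ACBT23}. It uses nothing about the price except $\pi^-\leq\Gamma\leq\pi^+$.

\begin{theorem}[Individual and group rationality]\label{thm:rat}
Under the OEs-aware D-NEM, every nonempty $\cC\subseteq\cN$ satisfies
\begin{equation*}
W^\dagger_\cC(\bm{b})\leq\sum_{i\in\cC}\SD_i.
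\end{equation*}
In particular, $\SN_i\leq\SD_i$ for every member $i$.
\end{theorem}
\noindent{\em Proof:} Appendix B.\hfill$\blacksquare$

\section{Welfare Optimality and Cost-Causation}\label{sec:theory}
The main theorem, \cite[Theorem 2]{ACBT23}, says that this bound is attained by the whole community.

\begin{theorem}[Decentralized welfare optimality]\label{thm:main}
Let each $U_i$ be continuous and concave, each $\cF_i$ nonempty, and $\pi^+\geq\pi^-$. Under the OEs-aware D-NEM,
\begin{equation*}
\sum_{i\in\cN}\SD_i=W^\dagger_\cN(\bm{b}).
\end{equation*}
Moreover, any profile of best responses satisfying (\ref{eq:clip}) attains $W^\dagger_\cN(\bm{b})$ and is profit-neutral.
\end{theorem}
\noindent{\em Proof:} Appendix C.\hfill$\blacksquare$

Together, Theorems \ref{thm:rat} and \ref{thm:main} place the members' surpluses in the core of the game $\cC\mapsto W^\dagger_\cC(\bm{b})$. They also give \cite[Theorem 3]{ACBT23}, in the following form.

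\begin{theorem}[Cost-causation]\label{thm:cc}
Suppose the members choose best responses satisfying (\ref{eq:clip}), as they necessarily do when there are no ties at $\Gamma$. Then the OEs-aware D-NEM satisfies Axioms 1--4 of Definition \ref{def:cc}. It satisfies Axiom 5 if $\Gamma>0$, and hence whenever $\pi^->0$.
\end{theorem}
\noindent{\em Proof:} Appendix D.\hfill$\blacksquare$

The condition $\Gamma>0$ is absent from the statement of \cite[Theorem 3]{ACBT23}, but is used in its proof and cannot be dropped. If $\pi^-=0$ and a one-member community exports, Axiom 2 forces a zero payment, while Axiom 5 requires a negative one. Theorems \ref{thm:rat} and \ref{thm:main} need no such condition.

\section{Numerical Example}\label{sec:num}
Take two members, each with one device and $U_i(d)=6d-d^2/2$ on $[0,6]$. Let $(\pi^+,\pi^-)=(4,1)$, so that $\hat d_i(\mu)=6-\mu$. Member 1 has $b_1=0$ and envelope $[-3,3]$, and member 2 has envelope $[-4,4]$. Table \ref{tab:ex} shows one value of $b_2$ in each price zone.

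\begin{table}[htbp]
\centering
\caption{Exact outcomes in the three price zones.}\label{tab:ex}
\begin{tabular}{cccccccc}
\toprule
$b_2$ & $(\sigma_1,\sigma_2)$ & $\Gamma$ & Net consumptions & DSO bill & Standalone surpluses & D-NEM surpluses & $W^\dagger_\cN$\\
\midrule
$3$ & $(4,8)$ & $4$ & $(2,-1)$ & $4$ & $(2,\,13.5)$ & $(2,\,14)$ & $16$\\
$7$ & $(5,8)$ & $2$ & $(3,-3)$ & $0$ & $(2,\,19.5)$ & $(7.5,\,22)$ & $29.5$\\
$10$ & $(8,9)$ & $1$ & $(3,-4)$ & $-1$ & $(2,\,22)$ & $(10.5,\,22)$ & $32.5$\\
\bottomrule
\end{tabular}
\end{table}

The three rows have zero, one, and two binding envelopes. In each row the DSO bill equals $\Gamma$ times the total net consumption. This equality certifies optimality, whichever envelopes bind.

\section{Conclusion}\label{sec:conclusion}
At any price between the sell and buy rates, the members' optimal surpluses bound the welfare of every coalition from above. The OEs-aware D-NEM price makes the members' payments add up to the DSO bill, so the bound is attained by the whole community. Concavity enters the optimality proof only to show that the clipped demands in the thresholds are demands the members would choose.

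\section*{Appendix: Proofs}

\subsection*{A. Proof of Lemma \ref{lem:clip}}
We omit the index $i$ and write $S:=S^\Gamma$ and $\hd:=\hd(\Gamma)$. Let $\bd$ be any best response, and let $\zeta$ be the right side of (\ref{eq:clip}), that is, the point of $[\underline{z},\overline{z}]$ nearest to $z(\hd)$. Since $z(\bd)$ belongs to this interval, $\zeta$ lies between $z(\bd)$ and $z(\hd)$. As $z$ is affine, there is $t\in[0,1]$ such that
\begin{equation*}
\bd^\ast:=(1-t)\bd+t\hd\in\cD\qquad\text{satisfies}\qquad z(\bd^\ast)=\zeta.
\end{equation*}
Thus $\bd^\ast\in\cF$. Because $S$ is concave and $\hd$ maximizes it over $\cD$,
\begin{equation*}
S(\bd^\ast)\geq(1-t)S(\bd)+tS(\hd)\geq S(\bd),
\end{equation*}
so $\bd^\ast$ is a best response. If there are no ties and $\bd^\ast\neq\bd$, then $t>0$ and $S(\hd)>S(\bd)$, which contradicts the optimality of $\bd$. So without ties, $\bd$ itself satisfies (\ref{eq:clip}).\hfill$\blacksquare$

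\subsection*{B. Proof of Theorem \ref{thm:rat}}
Since $\pi^-\leq\Gamma\leq\pi^+$, we have $\PN(z)\geq\Gamma z$ for every real $z$. Hence, for any $\bd_i\in\cF_i$, $i\in\cC$,
\begin{equation*}
\sum_{i\in\cC}U_i(\bd_i)-\PN\Big(\sum_{i\in\cC}z_i(\bd_i)\Big)\leq\sum_{i\in\cC}S_i^\Gamma(\bd_i)\leq\sum_{i\in\cC}\SD_i.
\end{equation*}
Maximizing the left side gives the claim.\hfill$\blacksquare$

\subsection*{C. Proof of Theorem \ref{thm:main}}
By Lemma \ref{lem:clip}, we may take best responses $\bd_i^\ast$ satisfying (\ref{eq:clip}). Summing (\ref{eq:clip}) and using (\ref{eq:demand}) gives
\begin{equation*}
z^\ast:=\sum_{i\in\cN}z_i(\bd_i^\ast)=\sigma(\Gamma)-b_\cN.
\end{equation*}
By (\ref{eq:price}), either $z^\ast>0$ and $\Gamma=\pi^+$, or $z^\ast=0$, or $z^\ast<0$ and $\Gamma=\pi^-$. So $\Gamma z^\ast=\PN(z^\ast)$, which is profit neutrality. Therefore
\begin{equation*}
\sum_{i\in\cN}\SD_i=\sum_{i\in\cN}U_i(\bd_i^\ast)-\PN(z^\ast)\leq W^\dagger_\cN(\bm{b})\leq\sum_{i\in\cN}\SD_i,
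\end{equation*}
by (\ref{eq:W}) and Theorem \ref{thm:rat}. Equality holds throughout.\hfill$\blacksquare$

\subsection*{D. Proof of Theorem \ref{thm:cc}}
Axioms 1 and 2 are contained in Theorems \ref{thm:rat} and \ref{thm:main}. The formula $P_i=\Gamma z_i$, with the same $\Gamma$ for all members, gives Axioms 3 and 4, and gives Axiom 5 when $\Gamma>0$.\hfill$\blacksquare$

\subsection*{E. Lemma \ref{lem:exist} and Its Proof}
\begin{lemma}[The price is well defined]\label{lem:exist}
The function $\sigma$ is non-increasing, so $\sigma_1\leq\sigma_2$. If $\sigma_1\leq b_\cN\leq\sigma_2$, then $\sigma(\mu)=b_\cN$ for some $\mu\in[\pi^-,\pi^+]$, provided that any ties at this one price are broken suitably.
\end{lemma}

\noindent{\em Proof:} Adding the inequalities $S_i^\mu(\hd_i(\mu))\geq S_i^\mu(\hd_i(\nu))$ and $S_i^\nu(\hd_i(\nu))\geq S_i^\nu(\hd_i(\mu))$ gives
\begin{equation*}
(\mu-\nu)\,\bm{1}^\top\big(\hd_i(\mu)-\hd_i(\nu)\big)\leq0.
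\end{equation*}
Clipping preserves order, so $\sigma$ is non-increasing.

The second claim is an intermediate value argument. Let $\Sigma(\mu)$ be the set of values that $\sigma(\mu)$ takes over all choices of maximizers in (\ref{eq:demand}). It is a continuous image of a nonempty convex set, hence an interval. Let $A$ (respectively $B$) be the set of $\mu\in[\pi^-,\pi^+]$ for which $\Sigma(\mu)$ contains a number at least (respectively at most) $b_\cN$. Both sets are closed, because the boxes are compact and a limit of maximizers is a maximizer at the limiting price. They cover $[\pi^-,\pi^+]$, with $\pi^-\in A$ and $\pi^+\in B$, so they share a point $\mu$. Then $b_\cN\in\Sigma(\mu)$, and we choose the maximizers at $\mu$ accordingly. If $\mu$ is an endpoint, this choice makes the corresponding threshold equal to $b_\cN$, so the middle case of (\ref{eq:price}) still applies.\hfill$\blacksquare$

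\end{document}
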